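# Distributed generalized Nash equilibrium seeking: late eavesdroppers, missed codewords, and Pisot numbers

Claude

*Autonomous unpublished manuscript*

**Abstract** In event-triggered coding-decoding-based generalized Nash equilibrium (GNE) seeking, agents transmit only quantized increments. An eavesdropper who misses the first transmissions therefore appears unable to reconstruct the equilibrium. We show that, in exact arithmetic, this depends on number-theoretic properties of the scaling sequence. If the scales of finitely many missed rounds are rationally independent, then in every convergent run the remaining codewords determine each agent's resource use on the constraints with positive multiplier, relative to its local budget. They also determine the GNE if the initial estimates are known. For bounded codewords and geometric scaling, we give a polynomial-time attack for rational ratios with a large denominator, and prove recovery under a positive density of losses for almost every ratio in an explicit range. For a family of capacity games with rational gains, a geometric scaling is forward secure if and only if its ratio exceeds the consensus rate and is the reciprocal of a Pisot number. Slowly decreasing powers of two are forward secure on this family. With rounded states and suitable step sizes, they also protect the location of the equilibrium in smooth strongly monotone games without coupling constraints.

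**Keywords** noncooperative games, event-triggered communication, coding-decoding, forward secrecy, Pisot numbers

## 1 Introduction

Distributed GNE seeking under partial-decision information requires agents to exchange estimates of all decisions and multipliers [1]. Yang et al. [2] reduced this traffic with an event-triggered coding-decoding (ETCD) scheme. An agent occasionally sends an integer codeword, which its neighbors multiply by a scale $s_k$ and add to a register. Coders of this type are standard in quantized consensus [3], and quantized equilibrium seeking is studied in [4]. Convergence is proved in [2]. The scheme is also presented there as improving security, but no adversary is analyzed.

An eavesdropper who knows the scales and hears everything can simply run the decoder. The interesting adversary is one who misses some packets, since a missed increment leaves a permanent offset in the register. This effect underlies the state-secrecy codes of Tsiamis et al. [5] for remote estimation. Maity and Mai [6] use it to protect distributed optimization by exchanging real-valued increments. Does the same effect protect an equilibrium computed by ETCD?

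Two features of ETCD work against it. The registers of all agents have the same limit, so the missed increments satisfy a linear equation whose right-hand side is observed. Moreover, the unknowns are integers, and one real equation can determine many integers. Our contributions are as follows.

1. We give an arithmetic condition on the missed rounds under which the rest of the transcript reveals the equilibrium resource use and, given the initial estimates, the GNE. It applies to every convergent run of every game (Theorem 1).
2. For bounded codewords and geometric scaling, we obtain a finite-time attack and a result for persistent losses (Theorems 2 and 3).
3. On capacity games with rational gains, we determine exactly which geometric scalings resist a late eavesdropper (Theorem 4). We also give a repair based on powers of two (Theorems 4 and 5).

All results concern the exact-arithmetic model of [2].

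**Notation.** The vector of ones is $\mathbf 1$. For vectors $v^1,\dots,v^N$ and edge weights $w_{ij}$, let $(Lv)^i=\sum_jw_{ij}(v^i-v^j)$. The subscript $-i$ removes the block of agent $i$. A Pisot number is a real algebraic integer greater than $1$ whose other conjugates all have modulus less than $1$. The integers $2,3,\dots$ are included.

## 2 Problem formulation

### 2.1 Game formulation and communication network

Agent $i\in\{1,\dots,N\}$ minimizes $J_i(x_i,x_{-i})$ over a closed convex set $\Omega_i\subseteq\mathbb R^{n_i}$, subject to the $m$ shared constraints $\sum_iA_ix_i\le\sum_ib_i$. Let $n=\sum_in_i$. We denote the variational GNE by $x^*$ and a common multiplier by $\lambda^*$.

The agents communicate over a connected undirected graph with $N\ge2$ nodes, weights $w_{ij}=w_{ji}\ge 0$, Laplacian $L$, and neighbor sets $\mathcal N_i$.

### 2.2 ETCD-based algorithm

We recall Algorithms 1–3 of [2], numbering the rounds from the first transmission. Agent $i$ stores a vector $x^i_k\in\mathbb R^n$, whose $i$th block is its own decision $x_{i,k}$. It also stores a multiplier $\lambda^i_k$ and an auxiliary variable $z^i_k$, with $z^i_0=0$. Its registers start from $\zeta^i_{-1}=0$ and $\eta^i_{-1}=0$.

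Agent $i$ transmits in round $k$ if $k=0$ or

$$\|x^i_k-\zeta^i_{k-1}\|_\infty^2+\|\lambda^i_k-\eta^i_{k-1}\|_\infty^2\ge (B^i_k)^2 .$$

The codewords are then

$$\chi^i_k=Q\big((x^i_k-\zeta^i_{k-1})/s_k\big),\qquad \varphi^i_k=Q\big((\lambda^i_k-\eta^i_{k-1})/s_k\big),$$

where $Q$ rounds each entry to a nearest integer. Silence counts as zero codewords. The registers are

$$\zeta^i_k=\sum_{l\le k}s_l\chi^i_l,\qquad \eta^i_k=\sum_{l\le k}s_l\varphi^i_l .$$

By construction,

$$\|x^i_k-\zeta^i_k\|_\infty,\ \|\lambda^i_k-\eta^i_k\|_\infty\le\max\{B^i_k,s_k/2\}.\tag{1}$$

With positive parameters $c,\tau_i,\delta,\sigma_i$, the agent computes

$$\begin{aligned}
\hat x_i&=\operatorname{proj}_{\Omega_i}\big(x_{i,k}-\tau_i(\nabla_{x_i}J_i(x^i_k)+A_i^{\rm T}\lambda^i_k+c(L\zeta_k)^i_i)\big),\\
\hat x^i_{-i}&=x^i_{-i,k}-\tau_ic\,(L\zeta_k)^i_{-i},\\
\hat z^i&=z^i_k+\delta(L\eta_k)^i,\\
\hat\lambda^i&=\operatorname{proj}_{\mathbb R^m_+}\big(\lambda^i_k+\sigma_i(A_i(2\hat x_i-x_{i,k})-b_i-2\hat z^i+z^i_k)\big).
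\end{aligned}\tag{2}$$

Each variable is then updated by $v_{k+1}=v_k+\alpha(\hat v-v_k)$, with $\alpha\in[1,2)$.

**Assumption 1.** The positive sequences $s_k$ and $B^i_k$ tend to zero. The run converges, that is, $x^i_k\to x^*$ and $\lambda^i_k\to\lambda^*$ for all $i$.

Sufficient conditions for convergence are the subject of [2, Theorems 1 and 2]. Section 3 uses only Assumption 1.

### 2.3 Eavesdropper

The eavesdropper knows the dimensions, the weighted graph, and $s_k,c,\tau_i,\delta,\alpha$. It does not need the costs, the local sets, or the constraint data. It hears nothing in a set $E\subseteq\{0,1,\dots\}$ of *missed rounds*.

A *tap at agent $i$* records the codewords of $\mathcal N_i\cup\{i\}$ in all other rounds. A run is *$\Lambda$-bounded* if the entries of these agents' codewords in the missed rounds have modulus at most $\Lambda$. Here $\Lambda$ is a positive integer or $\infty$.

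The tap *determines* a quantity in a class of runs if any two runs in the class with the same record give that quantity the same value. The two runs may come from different games.

## 3 Recovery of missed codewords

### 3.1 Recovery for general games

**Lemma 1.** Under Assumption 1, all agents $i,j$ satisfy

$$\sum_{k\ge0}s_k(\chi^i_k-\chi^j_k)=0,\qquad \sum_{k\ge0}s_k(\varphi^i_k-\varphi^j_k)=0.\tag{3}$$

Moreover, $[z^i_k]_l\to[A_ix_i^*-b_i]_l$ for every $l$ with $\lambda^*_l>0$.

*Proof.* By (1), $\zeta^i_k\to x^*$ and $\eta^i_k\to\lambda^*$, which gives (3). Also $\hat x_i\to x_i^*$, $\hat\lambda^i\to\lambda^*$, and $\hat z^i-z^i_k\to0$. If $\lambda_l^*>0$, the last projection in (2) is eventually inactive in entry $l$. Taking limits in that entry proves the second claim. ∎

**Definition 1.** The set $E$ is *$\Lambda$-recoverable* if the only integer sequence $(a_k)$ supported on $E$ with $|a_k|\le4\Lambda$ and $\sum_ka_ks_k=0$ is the zero sequence.

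**Theorem 1.** Let $E$ be $\Lambda$-recoverable. Consider the $\Lambda$-bounded runs satisfying Assumption 1.

(i) A tap at agent $i$ determines $\chi^i_k-\chi^j_k$ and $\varphi^i_k-\varphi^j_k$ for all $j\in\mathcal N_i$ and all $k$, including $k\in E$.

(ii) It determines $x^*_{-i}-x^i_{-i,0}$ and the whole sequence $z^i_k$. In particular, it reveals $[A_ix^*_i-b_i]_l$ whenever $\lambda_l^*>0$, whatever the initial decisions, estimates, and multipliers are.

(iii) If $x^i_{-i,0}$ is known, the tap determines $x^*_{-i}$. Under this condition, taps at two agents determine $x^*$.

(iv) Suppose that $E$ is finite and that $1$ and the $s_k$, $k\in E$, are linearly independent over $\mathbb Q$. Then (iii) also holds if the initial estimates are only known to be rational.

*Proof.* Let $\Delta$ denote the difference between two runs with the same record. Each entry of $\Delta(\chi^i_k-\chi^j_k)$ is an integer sequence supported on $E$ and bounded by $4\Lambda$. Its weighted sum vanishes by (3), so the sequence is zero. The same applies to $\varphi$, which proves (i).

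It follows that $\Delta(L\zeta_k)^i=0$ and $\Delta(L\eta_k)^i=0$ for all $k$. By (2),

$$x^i_{-i,k}-x^i_{-i,0}=-\alpha\tau_ic\sum_{l<k}(L\zeta_l)^i_{-i},\qquad z^i_k=\alpha\delta\sum_{l<k}(L\eta_l)^i.\tag{4}$$

Letting $k\to\infty$ and using Lemma 1 gives (ii) and (iii).

For (iv), part (ii) gives

$$\Delta x^i_{-i,0}=\Delta x^*_{-i}=\sum_{k\in E}s_k\,\Delta\chi^i_{-i,k}.$$

The left side is rational, so independence forces both sides to vanish. ∎

**Corollary 1.** Every finite set $E$ is $\infty$-recoverable in the following cases:

(i) $s_k=s_0\gamma^k$ with $\gamma\in(0,1)$ transcendental;

(ii) $s_k=s_0(k+1)^{-p}$ with $p>0$ outside a fixed countable set.

For the scaling $s_k=2(k+1)^{-1.1}$ used in [2], the set of the first $1023$ rounds is $\infty$-recoverable. The set of the first $6^{10}-1$ rounds is $511$-recoverable.

*Proof.* See Appendix B.

### 3.2 Recovery in finite time

Theorem 1 uses the entire future of the transcript. For rational ratios, a window proportional to the number of missed rounds is enough.

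**Theorem 2.** Let $s_k=s_0\gamma^k$ with $\gamma=p/q\in(0,1)$ in lowest terms, and let $E=\{0,\dots,K\}$. Suppose that Assumption 1 holds, that all entries of the tapped agents' codewords in all rounds have modulus at most $\Lambda$, and that $q>4\Lambda$. Set

$$K'=\left\lceil\frac{K\log q+\log\big(4\Lambda/(1-\gamma)\big)}{\log(1/\gamma)}\right\rceil .$$

Then the missed differences in Theorem 1(i) can be computed from rounds $K+1,\dots,K'$. Each entry takes $O(K')$ arithmetic operations on integers of $O(K'\log q)$ bits. From round $K'$ on, the eavesdropper knows $z^i_k$ and $x^i_{-i,k}-x^i_{-i,0}$ exactly.

*Proof.* Let $a_k$ be one entry of $\chi^i_k-\chi^j_k$ or $\varphi^i_k-\varphi^j_k$, so that $|a_k|\le2\Lambda$. By (3), the integer

$$S=\sum_{k\le K}a_kp^kq^{K-k}$$

equals $-q^K\sum_{k>K}a_k\gamma^k$. Truncating this series at $K'$ causes an error of at most

$$2\Lambda q^K\gamma^{K'+1}/(1-\gamma)<1/2 .$$

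Rounding the observed sum therefore gives $S$.

Now $S\equiv a_Kp^K\pmod q$. Since $p$ is invertible modulo $q$ and $|a_K|<q/2$, this determines $a_K$. Replace $S$ by $(S-a_Kp^K)/q$ and repeat. The last claim follows from (4). ∎

### 3.3 Recovery under persistent losses

The eavesdropper may also keep missing rounds forever.

**Theorem 3.** Let $s_k=s_0\gamma^k$ and $\Lambda<\infty$. Let $E$ have lower density

$$\varepsilon=\liminf_{T\to\infty}\frac{|E\cap[0,T)|}{T}.$$

For $\gamma_0\in(0,1)$, the set of $\gamma\in(0,\gamma_0]$ for which $E$ is not $\Lambda$-recoverable has Hausdorff dimension at most

$$\frac{\varepsilon\log(8\Lambda+1)}{\log(1/\gamma_0)} .$$

Hence $E$ is $\Lambda$-recoverable for almost every $\gamma<(8\Lambda+1)^{-\varepsilon}$. If rounds are missed independently with probability $\varepsilon$, then for almost every such $\gamma$ the missed set is almost surely $\Lambda$-recoverable.

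*Proof.* See Appendix C.

**Remark 1.** As a condition for recoverability, this range is nearly optimal. Let $E=\{0,T,2T,\dots\}$, so that $\varepsilon=1/T$. If $\gamma\ge(4\Lambda+1)^{-\varepsilon}$, then $1$ has an expansion $\sum_{l\ge1}a_l\gamma^{Tl}$ with digits in $\{0,\dots,4\Lambda\}$. Thus $E$ is not $\Lambda$-recoverable.

**Remark 2.** These results do not contradict [5, 6], whose increments are real-valued. They show that protection by missed increments can be lost when the increments are integer multiples of public scales. An identity between two digit expansions was used by Daubechies and Yılmaz [7] to recover the unknown base of a $\beta$-encoder. Here the base is known, the digits are missing, and consensus supplies the identity.

## 4 Forward secrecy

### 4.1 Guessing advantage

In this section $s_0=1$ and $B^i_k=Bs_k$ for a fixed $B>0$. All agents use the same $\tau_i=\tau$, and all initial estimates of other agents' decisions are zero.

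The game depends on a secret $\theta$, uniformly distributed on $[R,2R]^n$ with $R\ge1$. The eavesdropper knows the family of games. It observes the *tail*, which consists of all transmissions of all agents after round $K$. Define

$$\operatorname{Adv}(K,R)=\sup_{r\ge s_K}\ \sup_{\hat\theta}\ \Big(\frac R{2r}\Big)^n\,\mathbb P\big(\|\hat\theta-\theta\|_\infty\le r\big),$$

where $\hat\theta$ ranges over measurable functions of the tail. Blind guessing achieves at most $1$. Exact recovery achieves $(R/2s_K)^n$.

**Definition 2.** The scaling is *forward secure* for the family if there is a constant $C$ such that $\operatorname{Adv}(K,R)\le C$ whenever $R\ge1$ and $K\ge C(1+\log R)$.

Thus, once the initial transient has passed, listening improves the chance of locating $\theta$ by at most a constant factor. This is required at every resolution down to the current scale.

**Lemma 2.** Let $Y\subset\mathbb R$ be a set whose points are at least $d>0$ apart, and let $\Xi$ be finite. Suppose that there are measurable maps $y(\theta)\in s_KY^n$ and $\xi(\theta)\in\Xi$ such that $\|\theta-y(\theta)\|_\infty\le C_0s_K$ and the tail is a measurable function of $(\theta-y(\theta),\xi(\theta))$. Then

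$$\operatorname{Adv}(K,R)\le|\Xi|\,\big(C_0(1+2/d)\big)^n .$$

*Proof.* Partition the values of $\theta$ according to $(y,\xi)$, and substitute $u=\theta-y$. For fixed $(u,\xi)$, the guess $\hat\theta$ is fixed. It is within $r$ of $y+u$ for at most $(1+2r/(ds_K))^n$ values of $y$. For $r\ge s_K$, the success probability is therefore at most

$$R^{-n}\,|\Xi|\,(2C_0s_K)^n\big((1+2/d)\,r/s_K\big)^n .$$

Multiplying by $(R/2r)^n$ proves the claim. ∎

### 4.2 Classification on capacity games

In a *capacity game*, each agent has a private capacity and wishes to exceed it. Specifically, $n_i=m=1$ and

$$\Omega_i=(-\infty,\theta_i],\qquad J_i=\tfrac12(x_i-U)^2,\qquad A_i=1,\qquad b_i=U,$$

where $U$ is public. The run starts from $x_{i,0}=\theta_i$ and $\lambda^i_0=0$. We take $U$ as large as Lemma 3 requires, so that the GNE is $\theta$.

**Assumption 2.** With $h=\alpha\tau c$, all gains $hw_{ij}$ are rational, and $h\sum_jw_{ij}<1$ for every $i$.

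Let $L_j$ be $L$ with row and column $j$ removed, and put $M_j=I-hL_j$. This symmetric matrix has nonnegative entries and a positive diagonal. Since $L_j$ is positive definite, the Perron–Frobenius theorem shows that its spectral radius $\rho_j$ lies in $(0,1)$. We call $\rho=\max_j\rho_j$ the *consensus rate*.

**Lemma 3.** Let Assumption 2 hold, and let $s_k\le1$ tend to zero. There is a constant $C_1$ such that, if $U\ge C_1R$, then $x_{i,k}=\theta_i$ and $\lambda^i_k=z^i_k=0$ for all $i$ and $k$. Furthermore, $\zeta^j_{j,k}-\theta_j=O(s_k)$. For $i\ne j$, both $x^i_{j,k}-\theta_j$ and $\zeta^i_{j,k}-\theta_j$ have the form

$$-\theta_j[M_j^k\mathbf 1]_i+O\Big(\sum_{l\le k}\rho_j^{\,k-l}s_l\Big).\tag{5}$$

The constants do not depend on $k$, $R$, or $\theta$.

*Proof.* Suppose that the decisions and multipliers have not moved up to round $k$. By (1) and (2), the vector $e_l=(x^i_{j,l}-\theta_j)_{i\ne j}$ satisfies

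$$e_{l+1}=M_je_l+O(s_l),\qquad e_0=-\theta_j\mathbf 1,$$

for $l\le k$. This gives (5), and it shows that all registers are $O(R)$. If $U\ge C_1R$ with $C_1$ large, the two projections in (2) return $\theta_i$ and $0$. The claim follows by induction. ∎

Call a scaling *$\rho$-dyadic* if $s_k=2^{-m_k}$ with integers $0=m_0\le m_1\le\cdots$ tending to infinity, and if there are $\nu\in(\rho,1)$ and $C$ such that

$$s_l\le C\nu^{\,l-k}s_k\qquad(l\le k).\tag{6}$$

Examples are obtained by rounding $(k+1)^{-p}$ with $p>0$, or $\gamma^k$ with $\rho<\gamma<1$, down to a power of two.

**Theorem 4.** Consider the capacity games under Assumption 2.

(i) For $\gamma\in(0,1)$, the scaling $s_k=\gamma^k$ is forward secure if and only if $\gamma>\rho$ and $1/\gamma$ is a Pisot number.

(ii) Every $\rho$-dyadic scaling is forward secure.

*Proof.* See Appendix D.

The smallest Pisot number is $1.3247\ldots$ by Siegel's theorem [8]. This has the following consequence.

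**Corollary 2.** In the setting of Theorem 4, if $\rho\ge0.755$, then no geometric scaling is forward secure.

**Remark 3.** The sufficiency proof uses Garsia's separation argument [9]. Pisot numbers also characterize the bases in which normalization of expansions over every digit alphabet is computable by a finite automaton [10]. That result concerns arbitrary digit strings. The necessity proof here must use only the strings produced by the closed loop. Its main step is that a Galois conjugate of the agents' disagreement can retain the secret while the disagreement itself tends to zero.

### 4.3 ETCD-based algorithm with rounded states

Beyond capacity games, we obtain forward secrecy by also rounding the stored states.

Consider a game without coupling constraints, with nonempty closed convex sets $\Omega_i$. Assume that its pseudo-gradient $(\nabla_{x_i}J_i(x))_i$ is strongly monotone and Lipschitz on $\mathbb R^n$. Assume also that $(x^i)_i\mapsto(\nabla_{x_i}J_i(x^i))_i$ is Lipschitz. Let $\bar x$ be its equilibrium.

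For $\mathbf x=(x^i)_i$, let $G(\mathbf x)^i$ be $c(L\mathbf x)^i$ with $\nabla_{x_i}J_i(x^i)$ added in block $i$. The map $G$ is Lipschitz, with constant $\ell$ say. For all sufficiently large $c$, there is $\mu_c>0$ such that

$$\langle G(\mathbf x)-G(\mathbf 1\otimes\bar x),\,\mathbf x-\mathbf 1\otimes\bar x\rangle\ge\mu_c\|\mathbf x-\mathbf 1\otimes\bar x\|^2\quad\text{for all }\mathbf x;\tag{7}$$

see [1] and the proof of [2, Lemma 6(ii)]. Fix such a $c$, and take $\alpha=1$ and $0<\tau<2\mu_c/\ell^2$. In this subsection, put

$$\rho=(1-2\tau\mu_c+\tau^2\ell^2)^{1/2}<1 .$$

The secret $\theta$ translates the game: the costs are $J_i(x-\theta)$ and the local sets are $\Omega_i+\theta_i$. Agent $i$ starts from $\theta_i$ plus a fixed point of $\Omega_i$. After each update, every entry $v$ of $x^i_{k+1}$ is replaced by $s_{k+1}\lfloor v/s_{k+1}+1/2\rfloor$.

**Theorem 5.** In this setting, for every $\rho$-dyadic scaling, the rounded algorithm converges to the equilibrium $\bar x+\theta$, and the scaling is forward secure.

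*Proof.* Put $\mathbf x^*=\mathbf 1\otimes(\bar x+\theta)$, which is a fixed point of the update without coding and rounding. By (7) and the nonexpansiveness of the projection, that update shrinks the distance to $\mathbf x^*$ by the factor $\rho$. Coding and rounding add $O(s_k)$. Hence (6) gives

$$\|\mathbf x_k-\mathbf x^*\|=O(R\rho^k+s_k),$$

which proves convergence. Since $\rho^K=O((\rho/\nu)^Ks_K)$, this bound is $O(s_K)$ at round $K$ once $K\ge C(1+\log R)$ with $C$ large.

Let $y$ be a nearest point to $\theta$ in $s_K\mathbb Z^n$. Let $\xi$ list the vectors $(x^i_K-y)/s_K$ and $(\zeta^i_K-y)/s_K$. These are integer vectors within $O(1)$ of the fixed vector $\bar x/s_K$. Thus $\xi$ takes a bounded number of values.

For $k\ge K$ we have $y\in s_k\mathbb Z^n$, so translation by $y$ commutes with all later roundings. The tail is therefore a function of $(\theta-y,\xi)$. Lemma 2 applies with $Y=\mathbb Z$. ∎

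## 5 Examples

### 5.1 Nash–Cournot game

In the example of [2], $[A_ix_i]_l$ is the amount that firm $i$ delivers to market $l$, and $b_i$ is an equal share of the market capacities. Suppose that these capacities are public and that the run converges.

By Corollary 1, a tap at firm $i$ that misses the first $1023$ rounds still determines the firm's equilibrium delivery to every market with positive multiplier. Random initial decisions, estimates, and multipliers do not prevent this.

The same example uses a ring of six agents with unit weights and $\tau c=0.1$. For capacity games on this network with $\alpha=1$, we get $\rho=1-0.1(2-\sqrt3)\approx0.973$. No geometric scaling is forward secure. The scaling $(k+1)^{-1.1}$ becomes forward secure when it is rounded down to powers of two.

### 5.2 Geometric scalings

Let $\gamma=9/10$ and $\Lambda=2$. Theorem 2 gives $K'\le22K+42$. For instance, the missed differences $(2,-1,1)$ give $S=191$, which is known by round $86$. Successive reductions modulo $10$ return $1$, $-1$, and $2$. With the same alphabet, Theorem 3 allows a permanent loss rate of $3.7\%$ for almost every $\gamma\le0.9$.

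For capacity games with two agents and $hw_{12}=1/2$, we have $\rho=1/2$. The ratio $\gamma=(\sqrt5-1)/2=0.61803\ldots$ is forward secure, whereas $\gamma=0.618$ is not.

## 6 Conclusion

Missed packets do not by themselves make ETCD secure. Consensus imposes a linear check on the codewords, and for many natural scalings this check restores the missing differences. On capacity games with rational gains, the forward secure geometric scalings are exactly the reciprocal Pisot ratios above the consensus rate. Slowly decreasing powers of two provide a simple alternative.

The attacks rely on exact arithmetic, and only the attack of Theorem 2 is shown to be efficient. The secrecy results bound the guessing advantage by a constant that we have not optimized. Forward secrecy in the presence of active coupling constraints remains open.

## References

1. Pavel L. Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach. IEEE Trans Automat Contr, 2020, 65: 1584–1597
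2. Yang S F, Xu W Y, He W L, Cao J D. Distributed generalized Nash equilibrium seeking: event-triggered coding-decoding-based secure communication. Sci China Inf Sci, 2024, 67: 172205
3. Li T, Fu M Y, Xie L H, Zhang J F. Distributed consensus with limited communication data rate. IEEE Trans Automat Contr, 2011, 56: 279–292
4. Chen Z Q, Ma J, Liang S, Li L. Distributed Nash equilibrium seeking under quantization communication. arXiv:2106.16002
5. Tsiamis A, Gatsis K, Pappas G J. State-secrecy codes for networked linear systems. IEEE Trans Automat Contr, 2020, 65: 2001–2015
6. Maity D, Mai V S. Ensuring system-level protection against eavesdropping adversaries in distributed dynamical systems. arXiv:2409.09539
7. Daubechies I, Yılmaz Ö. Robust and practical analog-to-digital conversion with exponential precision. IEEE Trans Inform Theory, 2006, 52: 3533–3545
8. Siegel C L. Algebraic integers whose conjugates lie in the unit circle. Duke Math J, 1944, 11: 597–602
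9. Garsia A M. Arithmetic properties of Bernoulli convolutions. Trans Amer Math Soc, 1962, 102: 409–432
10. Berend D, Frougny C. Computability by finite automata and Pisot bases. Math Systems Theory, 1994, 27: 275–282
11. Besicovitch A S. On the linear independence of fractional powers of integers. J London Math Soc, 1940, 15: 3–6
12. Solomyak B. On the random series $\sum\pm\lambda^n$ (an Erdős problem). Ann Math, 1995, 142: 611–625

## Appendix A Algebraic numbers

We use the following standard facts about a real algebraic number $\beta>1$.

(A1) Only finitely many algebraic integers of $\mathbb Q(\beta)$ have all their conjugates bounded by a given constant.

(A2) The product of the conjugates of a nonzero algebraic integer has modulus at least $1$. Consequently, if $\beta$ is an algebraic integer, the elements of $\mathbb Z[\beta]$ whose images under all nonidentity embeddings are bounded by a given constant form a uniformly separated subset of $\mathbb R$.

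(A3) If $\beta$ is not an algebraic integer, then $\mathbb Q(\beta)$ has a non-Archimedean absolute value with $|1/\beta|_v<1$. Every $a\in\mathbb Z$ satisfies $|a|_v\le1$.

## Appendix B Proof of Corollary 1

*Proof.* Part (i) is the definition of transcendence. For (ii), a nontrivial finite sum $\sum_ka_k(k+1)^{-p}$ is a nonzero analytic function of $p$, so it has countably many zeros. There are countably many such sums with integer coefficients.

Now let $p=11/10$. Write $k+1=fu^{10}$, where $f$ is free of tenth powers, so that $s_k=2f^{-11/10}u^{-11}$.

By Besicovitch's theorem [11], the positive tenth roots of distinct integers free of tenth powers are linearly independent over $\mathbb Q$. We have $f^{-11/10}=f^{-2}(f^9)^{1/10}$, and $9$ is invertible modulo $10$. Hence the numbers $f^{-11/10}$ are also independent. An integer relation among the $s_k$ thus splits into one relation

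$$\sum_ua_uu^{-11}=0$$

for each $f$.

If $k+1<2^{10}$, only $u=1$ occurs, so the relation is trivial.

If $k+1<6^{10}$, then $u\le5$. Suppose that $|a_u|\le4\cdot511<2^{11}$. Clearing denominators gives $5^{11}\mid a_5$ and $3^{11}\mid a_3$, so $a_5=a_3=0$. The remaining equation is $4^{11}a_1+2^{11}a_2+a_4=0$. It forces $a_4=0$, then $a_2=0$, and then $a_1=0$. ∎

## Appendix C Proof of Theorem 3

*Proof.* The argument is a covering argument in the spirit of the transversality method [12].

Let $\mathcal F$ be the set of power series with integer coefficients in $[-4\Lambda,4\Lambda]$ supported on $E$. An exceptional $\gamma\le\gamma_0$ is a zero, of finite multiplicity, of some nonzero $f\in\mathcal F$. It therefore belongs to one of the countably many sets

$$Z_{j,\kappa}=\{\gamma\in(0,\gamma_0]:\ f^{(j)}(\gamma)=0\text{ and }|f^{(j+1)}(\gamma)|\ge\kappa\text{ for some }f\in\mathcal F\},$$

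where $j\ge0$ and $1/\kappa$ is a positive integer.

Fix $j$ and $\kappa$. There is $C_j>0$ with $|f^{(j+2)}|\le C_j$ on $[0,\gamma_0]$ for all $f\in\mathcal F$. Let $I$ be an interval of length at most $\kappa/C_j$.

Suppose that $\gamma,\tilde\gamma\in Z_{j,\kappa}\cap I$ have witnesses $f,\tilde f$ with the same first $T$ coefficients. Taylor's formula at $\gamma$ gives

$$\frac\kappa2|\gamma-\tilde\gamma|\le|f^{(j)}(\tilde\gamma)|=|(f-\tilde f)^{(j)}(\tilde\gamma)|\le CT^j\gamma_0^T,$$

with $C$ independent of $T$. Thus $Z_{j,\kappa}\cap I$ is covered by at most $(8\Lambda+1)^{|E\cap[0,T)|}$ sets of diameter $O(T^j\gamma_0^T)$.

Let $T\to\infty$ along a sequence that realizes the lower density. This gives the dimension bound for $Z_{j,\kappa}\cap I$, and hence for the countable union of these sets. The bound is less than $1$ when $\gamma_0<(8\Lambda+1)^{-\varepsilon}$, which proves the almost-everywhere statement.

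For independent losses, $E$ has density $\varepsilon$ almost surely. The set of exceptional pairs $(E,\gamma)$ is Borel. Indeed, restricting $\gamma$ to a compact subinterval of $(0,1)$ and requiring a specified coefficient to be nonzero gives a compact set, and countably many such sets cover it. Fubini's theorem completes the proof. ∎

## Appendix D Proof of Theorem 4

Constants may depend on the network and the protocol, but not on $K$, $R$, or $\theta$.

*Proof of sufficiency in (i), and of (ii).* In both cases (6) holds, with $\nu=\gamma$ in case (i). Put $y_j=\zeta^j_{j,K}$, and let $\xi$ list the numbers

$$(x^i_{j,K}-y_j)/s_K,\qquad(\zeta^i_{j,K}-y_j)/s_K\qquad(i\ne j).$$

By Lemma 3, the decisions and multipliers never move. The remaining updates, the triggers, and the codewords depend only on differences of states and registers. The tail is therefore a function of $(\theta-y,\xi)$.

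By Lemma 3 and (6), we have $\theta-y=O(s_K)$. Also $\xi=O(1)$ once $K\ge C(1+\log R)$ with $C$ large. Moreover, (4) gives

$$\frac{\zeta^i_{j,K}}{s_K}=\sum_{k\le K}\frac{s_k}{s_K}\chi^i_{j,k},\qquad \frac{x^i_{j,K}}{s_K}=-h\sum_{k<K}(K-k)\frac{s_k}{s_K}(L\chi_k)^i_j\quad(i\ne j).\tag{8}$$

Let $H$ be a common denominator of the gains $hw_{ij}$.

In case (ii), each $s_k/s_K$ is an integer. By (8), $H\xi$ is a bounded integer vector and $y\in s_K\mathbb Z^N$. Lemma 2 applies.

In case (i), let $\beta=1/\gamma$, so that $s_k/s_K=\beta^{K-k}$. By (8), the entries of $y/s_K$ and $H\xi$ belong to $\mathbb Z[\beta]$. Since $s_k\chi_k=\zeta_k-\zeta_{k-1}$, Lemma 3 gives

$$\|\chi^i_k\|_\infty=O\big(1+R(\rho\beta)^k\big).$$

Consider a nonidentity embedding $\beta\mapsto\beta'$, so that $|\beta'|<1$. The images of the numbers in (8) are bounded by a constant times

$$\sum_{k\le K}(K-k+1)|\beta'|^{K-k}\big(1+R(\rho\beta)^k\big)=O\Big(1+R(K+1)^2\max\{|\beta'|,\rho\beta\}^K\Big).$$

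Since $\rho\beta<1$, this is $O(1)$ for $K\ge C(1+\log R)$ with $C$ large. By (A1), $\xi$ belongs to a fixed finite set. By (A2), the entries of $y/s_K$ belong to a fixed separated set. Lemma 2 applies again. ∎

*Proof of necessity in (i).* Suppose that the stated condition fails. Fix any $C>0$ and put $K=\lceil C(1+\log R)\rceil$. We show that $\operatorname{Adv}(K,R)\to\infty$ as $R\to\infty$.

By Lemma 3, all registers converge to $\theta$. The tail therefore determines

$$\zeta^i_{j,K}-\theta_j=-\sum_{k>K}\gamma^k\chi^i_{j,k}.$$

In particular, it determines $D_K$, where

$$D_k=(\zeta^i_{1,k}-\zeta^1_{1,k})_{i\ne1}=\sum_{l\le k}a_l\gamma^l,\qquad a_l=(\chi^i_{1,l}-\chi^1_{1,l})_{i\ne1}\in\mathbb Z^{N-1}.$$

In Cases 1–3 below, we estimate one coordinate of $\theta$ with a sure error of at most $r=O(K+1)$, where we may take $r\ge1$. Guess $3R/2$ for every other coordinate. For large $R$, this succeeds with probability at least $(2r/R)^{N-1}$. Hence $\operatorname{Adv}(K,R)\ge R/(2r)\to\infty$.

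**Case 1: $\gamma\le\rho$.** Choose $j$ with $\rho_j=\rho$, and let $v\ge0$ be a unit eigenvector of $M_j$ for this eigenvalue. By (5),

$$\rho^{-K}\big\langle v,(\zeta^i_{j,K}-\theta_j)_{i\ne j}\big\rangle=-\theta_j\langle v,\mathbf 1\rangle+O(K+1).$$

The left side is observed and $\langle v,\mathbf 1\rangle\ge1$. This gives the required estimate of $\theta_j$.

In the remaining cases $\gamma>\rho$, so $1/\gamma$ is not a Pisot number.

**Case 2: $\gamma$ is transcendental.** Then $D_K$ determines $a_0=-Q(\theta_1)\mathbf 1$. This gives $\theta_1$ to within $1/2$.

**Case 3: $1/\gamma$ is an algebraic integer.** Since it is not Pisot, $\gamma$ has a conjugate $\gamma'\ne\gamma$ with $|\gamma'|\le1$. The eavesdropper applies the embedding $\gamma\mapsto\gamma'$ to $D_K\in\mathbb Q(\gamma)^{N-1}$. With $t=\gamma'/\gamma$ and $D_{-1}=0$, the result is

$$\sum_{k\le K}a_k(\gamma')^k=\sum_{k\le K}t^k(D_k-D_{k-1}).$$

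By Lemma 3, $D_k=-\theta_1M_1^k\mathbf 1+O(\gamma^k)$. Since $|t|^k\gamma^k\le1$, the last sum equals $-\theta_1g_K+O(K+1)$, where

$$g_K=\mathbf 1+\sum_{k=1}^Kt^k(M_1^k-M_1^{k-1})\mathbf 1 .$$

We have $|t|\rho_1\le\rho/\gamma<1$ and $t\ne1$. Therefore

$$g_K\longrightarrow(1-t)(I-tM_1)^{-1}\mathbf 1\ne0 .$$

For large $R$, some entry of the known vector $g_K$ is bounded away from zero. Dividing by it gives $\theta_1$ to within $O(K+1)$.

**Case 4: $1/\gamma$ is algebraic but not an algebraic integer.** Choose $|\cdot|_v$ as in (A3), and fix an integer $T\ge1$.

We first show that, for large $R$, every agent transmits in all rounds $0,\dots,T$. Let $j$ be a neighbor of agent $i$. The $i$th entry of $(I-M_j)\mathbf 1$ is $hw_{ij}$, and all entries of this vector and of $M_j$ are nonnegative. For $1\le k\le T$, (5) then gives

$$x^i_{j,k}-x^i_{j,k-1}\ge R\,hw_{ij}\,[M_j]_{ii}^{\,k-1}-O(1).$$

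Together with (1), this activates the trigger when $R$ is large.

Consequently, in these rounds, the codewords for coordinate $1$ depend only on $\theta_1$. For $i\ne1$, the codeword $\chi^i_{1,l}$ is determined by $\chi^1_{1,0},\dots,\chi^1_{1,l-1}$.

For $l=1,\dots,T$, define the open interval

$$I_l=\lceil R\rceil+\gamma^l\Big(\frac12,\ \frac{\min\{1/\gamma,3\}}2\Big).$$

These intervals are disjoint, and they lie in $[R,2R]$ for $R\ge2$. If $\theta_1\in I_l$, then

$$\chi^1_{1,0}=\lceil R\rceil,\qquad\chi^1_{1,k}=0\quad(0<k<l),\qquad\chi^1_{1,l}=1 .$$

Compare a run with $\theta_1\in I_l$ and a run with $\theta_1\in I_{l'}$, where $l<l'$. Their vectors $a_k$ agree for $k<l$ and differ by $\pm\mathbf 1$ at $k=l$. For $K\ge T$, each entry of the difference of their vectors $D_K$ is thus $\pm\gamma^l$ plus an integer combination of higher powers of $\gamma$. By the ultrametric inequality, its absolute value is $|\gamma|_v^l\ne0$.

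Hence, whenever $\theta_1\in I_1\cup\dots\cup I_T$, the vector $D_K$ identifies the interval containing $\theta_1$. Guess the midpoint of that interval, and guess $3R/2$ for the other coordinates.

Let $r$ be half the length of $I_T$, the shortest of the intervals. For large $R$ we have $K\ge T$ and $s_K\le r\le R/2$. The guess succeeds with probability at least $T(2r/R)^N$, so $\operatorname{Adv}(K,R)\ge T$. Since $T$ was arbitrary, the advantage tends to infinity. ∎
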